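# LAGRANGE MULTIPLIERS AND CONCAVE DENOMINATORS

Claude

*Autonomous unpublished manuscript*

### A Classification of the Multiplier Classes that Represent Linear Constraints

## 1. Introduction

This paper takes up a question raised by Slater [1]. Kuhn and Tucker [1] had obtained Lagrange multipliers for convex, differentiable programs. Slater removed the differentiability, introduced the strict feasibility condition that bears his name, and replaced convexity by a hypothesis comparing the functions with one another. With signs adapted to minimization, that hypothesis says that every non-negative combination of the data is quasi-convex. He regarded it as only a step toward a best possible theorem.

The question can be put as follows. Let $\mathcal C$ be a class of continuous functions on an open convex set $\Omega\subset R^n$, and suppose that every strictly feasible program of finite value built from $\mathcal C$ has multipliers. What can $\mathcal C$ be? The convex functions are one answer. Another, familiar from fractional programming (Schaible [1]), is the class of ratios $q/w$, with $q\ge0$ convex and $w>0$ concave and fixed.

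Earlier work falls into two groups.

The first gives criteria for one program at a time. These include the convexlike condition of Fan [1], its relation to Slater's hypothesis (Jeyakumar, Oettli and Natividad [1]), and the necessary and sufficient condition of Ruiz Galán [1]. They do not describe the classes that satisfy them.

The second concerns sums of quasi-convex functions. Closest to our subject is Johansen [1], who proved a conjecture of Brøns: on the line, an additive family of quasi-convex functions becomes a family of convex functions after a monotone change of variable. In several variables, Crouzeix [1] treated linear perturbations, Debreu and Koopmans [1] separable sums, and Flores-Bazán, García and Hadjisavvas [1] sums that remain quasi-convex under all monotone rescalings. I know of no counterpart of Johansen's theorem for $n\ge2$.

We determine all the classes when $n\geq 3$, on the assumption that each linear constraint can be written as $p\le0$ with $p\in\mathcal C$ and with a linear error bound. No convexity or differentiability is assumed. The maximal classes correspond one-to-one to the positive concave functions $w$ on $\Omega$, taken up to a constant factor. The class belonging to $w$ consists of the functions that are convex along every line in the parameter $\int ds/w^2$. Thus the arbitrary change of variable of one dimension is replaced by a single concave function. The statement fails on the disc, and in every dimension $n\ge2$ it fails on the ball if the error bound is only quadratic. Those cases are not classified here.

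Section 2 proves these results. Section 3 shows that such a class of constraints determines its admissible objectives. It also shows that, for $n\ge3$, if every linear constraint can be written with a Slater point, then Slater's hypothesis is ordinary convexity in projective coordinates.

## 2. The Main Theorem

Throughout, $\Omega$ is a non-empty open convex subset of $R^n$, and lines and hyperplanes are understood to be intersected with $\Omega$. On a line $x(s)=x^0+sv$ we write $f(s)$ for $f(x(s))$. A *half-space* is a set $\{x\in\Omega:\ell(x)\le0\}$, where $\ell$ is affine, has unit gradient, and takes both signs on $\Omega$. Its *edge* is $\{\ell=0\}$. We put $\ell_+=\max(\ell,0)$.

**Definition.** The *multiplier rule* holds for the objective $g$ and the constraints $f_1,\dots,f_k$ if the following is true for all real $\gamma,c_1,\dots,c_k$. If some point has all $f_i<c_i$, and if $g\ge\gamma$ wherever all $f_i\le c_i$, then there are $u_i\ge0$ with
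$$g+\sum u_i(f_i-c_i)\ge\gamma\quad\text{on }\Omega .$$

**Definition.** Let $w$ be positive and concave on $\Omega$. Then $K(w)$ is the set of continuous functions which, on every line, are convex functions of $\tau(s)=\int^s w^{-2}$.

**Theorem 1.** Let $n\ge3$, and let $\mathcal C$ be a class of real functions on $\Omega$ with these properties:

1° Its members are continuous.

2° For each half-space $\{\ell\le0\}$ there are $p\in\mathcal C$ and $\kappa>0$ such that $p\le0$ where $\ell\le0$, and $p(x)\ge\kappa\,\ell(x)/(1+|x|)$ where $\ell>0$.

*Assertion:* The following are equivalent.

(a) The multiplier rule holds for all $g,f_1,\dots,f_k\in\mathcal C$ and all $k$.

(b) Every non-negative combination of members of $\mathcal C$ is quasi-convex.

(c) $\mathcal C\subset K(w)$ for some positive concave $w$.

The function $w$ is unique up to a constant factor. Every $K(w)$ satisfies 1°, 2° and (a), and lies in no larger class of continuous functions satisfying (a).

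We comment on the statement before turning to the lemmas.

Hypothesis 2° asks that the class be able to express linear constraints. For bounded $\Omega$ it is the usual linear error bound. It does not require any affine function to belong to $\mathcal C$. Theorem 2 will show that neither the linear bound nor the restriction $n\ge3$ can be dropped.

Condition (b) is Slater's hypothesis. Its relation to (a) is of a familiar kind, and the substance of the theorem is that (b) implies (c).

The parameter $\tau$ is classical: it is the affine parameter of the centro-affine connection of the hypersurface $\{(x,1)/w(x)\}$ (Nomizu and Sasaki [1]). So $K(w)$ is a class of geodesically convex functions, and for such classes the sufficiency of convexity is known (compare Rapcsák [1]).

To compute in $K(w)$, note that along a line
$$w^2(q/w)'=wq'-qw',\qquad d(wq'-qw')=w\,dq'-q\,dw'. \tag{1}$$
The second equation is between measures. It holds whenever $q$ is locally Lipschitz and $q'$ has locally bounded variation. From (1) we get three examples.

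(i) If $w$ is affine, then $f\in K(w)$ exactly when $wf$ is convex.

(ii) Every $K(w)$ contains $q/w$ for all convex $q\ge0$. In particular it contains $\ell_+/w$. Since $w$ has an affine majorant, $K(w)$ satisfies 2°.

(iii) On the unit ball, with $w=(1-|x|^2)^{1/2}$, the class $K(w)$ consists of the convex functions of hyperbolic geometry. It contains $-\log(1-|x|^2)$, which is not a constant plus a ratio as in (ii).

**Lemma 1.** Suppose that on each line all members of $\mathcal C$ are convex functions of one continuous, strictly increasing parameter.

*Assertion:* (a) and (b) hold.

*Proof:* (b) is clear. The set of $(r_0,\dots,r_k)$ for which some $x$ has $g(x)\le r_0$ and all $f_i(x)\le r_i$ is convex, as one sees by interpolating in the parameter. It misses the open set $\{r_0<\gamma,\ r_i<c_i\}$. Separation gives $u_0,\dots,u_k\ge0$, not all zero, with $u_0(g-\gamma)+\sum u_i(f_i-c_i)\ge0$. Strict feasibility forces $u_0>0$. q.e.d.

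**Lemma 2.** Assume 1°, 2° and (a).

*Assertion:* (b) holds.

*Proof:* Fix $f_1,\dots,f_k\in\mathcal C$, distinct points $a,c\in\Omega$, and $\theta\in[0,1]$. Put $m_i=(1-\theta)f_i(a)+\theta f_i(c)$.

First, for every $\varepsilon>0$ some $x_\varepsilon\in\Omega$ has all $f_i(x_\varepsilon)<m_i+\varepsilon$. For $k=1$ take $a$ or $c$. By induction the constraints $f_i\le m_i+\varepsilon/2$, $i<k$, are strictly feasible. If they implied $f_k\ge m_k+\varepsilon$, the rule would give multipliers $u_i$. Averaging the resulting inequality over $a$ and $c$ would give $m_k-\frac\varepsilon2\sum u_i\ge m_k+\varepsilon$, which is false.

Next, write the segment $[a,c]$ as an intersection of $2n$ half-spaces $\{\ell_j\le0\}$ in orthogonal coordinates, and add their functions $p_j$ to the list. Then $p_j(x_\varepsilon)<\varepsilon$, so by 2°
$$\operatorname{dist}(x_\varepsilon,[a,c])\le C\varepsilon(1+|x_\varepsilon|).$$
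Letting $\varepsilon\to0$, we obtain a point *of the segment* at which all $f_i\le m_i$.

Now suppose that a non-negative combination $h$ is not quasi-convex. There are then collinear points $a,b,c$, in this order, with $h(b)>\max(h(a),h(c))$. Choose $\lambda$ strictly between these two numbers, and move $a$ to the last point of $[a,b]$ where $h=\lambda$. Thus $h\ge\lambda$ on $[a,b]$ and $h(c)<\lambda$.

Let $p$ belong to a half-space meeting $[a,c]$ only in $a$. For $\theta>0$ the preceding step gives $x\in[a,c]$ with $h(x)<\lambda$ and $p(x)\le\theta p(c)$. The first inequality puts $x$ in $[b,c]$, where $p$ has a positive minimum. This contradicts the second for small $\theta$. q.e.d.

*Remark.* If $\mathcal C$ is a convex cone and the functions in 2° are non-negative, it suffices to assume (a) for $k=1$. Apply the first step to the two functions $h$ and $p+M\sum p_j$, and let $M\to\infty$ and $\varepsilon\to0$. Non-negativity is needed here, since the quadratic functions on $R^n$ obey the rule for $k=1$ (Yakubovich [1]).

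From now on we use only the following local consequence of 2°:

(L) Each half-space equals $\{p\le0\}$ for some $p\in\mathcal C$ with $\liminf_{h\downarrow0}p(x+he)/h>0$ at every point $x$ of the edge, where $e$ is the outer normal.

By continuity such a $p$ vanishes on the edge.

**Lemma 3.** Let all non-negative combinations of $p$ and $g$ be quasi-convex. On a line let $a<b<c$, $p(a)<p(c)$ and $g(a)>g(c)$.

*Assertion:*
$$\frac{p(b)-p(a)}{p(c)-p(a)}\le\frac{g(a)-g(b)}{g(a)-g(c)}. \tag{2}$$

*Proof:* The combination $p/(p(c)-p(a))+g/(g(a)-g(c))$ has equal values at $a$ and $c$. Its value at $b$ is therefore no larger. q.e.d.

**Corollary.** Assume (b), and that each half-space is $\{p\le0\}$ for some continuous $p\in\mathcal C$. If $r\in\mathcal C$ is positive on a line for $s<s_1$ and $r(s_1)=0$, then $r$ is strictly decreasing for $s\le s_1$.

Indeed, apply (2) with $g=r$, $c=s_1$, and a half-space meeting the line in $\{s\le a\}$. Such an $r$ exists for every oriented line and every $s_1$.

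**Definition.** A function $p$ with $\{p\le0\}=\{\ell\le0\}$ is *regular with weight $W$* if $W$ is positive and concave on the edge, and
$$p(z)/\ell(z)\to1/W(x)$$
whenever $z$ tends to a point $x$ of the edge with $\ell(z)>0$.

**Lemma 4.** Assume 1°, (b) and (L), and fix a unit vector $e$.

*Assertion:* For almost every $t$ for which $\{e\cdot x\le t\}$ is a half-space, its function $p$ is regular.

*Proof:* Take a countable dense family of lines parallel to $e$, each parametrized by the height $e\cdot x$. For each such line and each rational height $t_1$ on it, choose $r$ as in the corollary. These monotone functions are all differentiable outside one null set of heights. Let $t$ avoid that set, and let $\Pi$ be the edge at height $t$.

Suppose a line of the family meets $\Pi$ at $x$. Choose $t_1>t$ on it, and put
$$P(h)=p(x+he),\qquad R(h)=r(x)-r(x+he).$$
By (2), $P/R$ is non-decreasing for small $h>0$, so it has a finite limit at $0$. So does $R(h)/h$. Hence $P(h)/h$ has a finite limit $u(x)$, which is positive by (L). Such points $x$ are dense in $\Pi$.

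For $\varepsilon>0$ and any $x\in\Pi$ put
$$T_\varepsilon(x)=\sup\{h\ge0:\ x+he\in\Omega,\ p(x+he)\le\varepsilon\}.$$
The set $\{p\le\varepsilon\}$ is convex and contains $\Pi$, so $T_\varepsilon$ is concave. Also $p(x+he)$ is non-decreasing in $h\ge0$. On the dense set, therefore, $T_\varepsilon/\varepsilon\to1/u$, and in particular $T_\varepsilon$ is finite for small $\varepsilon$.

Finite concave functions that converge to finite limits on a dense subset of an open convex set converge locally uniformly on it (Rockafellar [1], Theorem 10.8). So $T_\varepsilon/\varepsilon$ tends to a concave $W\ge0$. It is not identically zero, and hence is positive.

Finally let $x\to x^0$ in $\Pi$ and $h\downarrow0$, and fix a small $\eta>0$. For $\varepsilon=h/(W(x^0)+\eta)$ we eventually have $T_\varepsilon(x)<h$, so $p(x+he)>\varepsilon$. For $\varepsilon=h/(W(x^0)-\eta)$ we eventually have $T_\varepsilon(x)>h$, so $p(x+he)\le\varepsilon$. Thus $p(x+he)/h\to1/W(x^0)$. q.e.d.

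The next lemma passes information from one function to all the others, by tilting a line slightly out of an edge.

**Lemma 5.** Let $p$ be regular with weight $W$, and let $x(s)$ be a line in its edge. Let $g$ be continuous, and let all non-negative combinations of $p$ and $g$ be quasi-convex.

*Assertion:* If $a<b<c$ and $g(a)>g(c)$, then
$$\frac{(b-a)W(c)}{(c-a)W(b)}\le\frac{g(a)-g(b)}{g(a)-g(c)}. \tag{3}$$
If $g$ is itself regular with weight $V$, and its edge is a different hyperplane through the line, then $W/V$ is constant on the line.

*Proof:* Let $e$ be the outer normal for $p$. On the line $x(s)+\varepsilon(s-a)e$ the function $p$ vanishes at $a$, and $p/\varepsilon\to(s-a)/W(s)$ for $s>a$. Apply (2) there and let $\varepsilon\to0$. This gives (3).

For the second part let $\tilde e$ be the outer normal for $g$. Choose $v,\tilde v$ with $e\cdot v=\tilde e\cdot\tilde v=1$ and $e\cdot\tilde v=\tilde e\cdot v=0$. Apply (2) on the line
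$$x(s)+\varepsilon(s-a)v+\varepsilon(c-s)\tilde v,$$
with $a=b-\delta$ and $c=b+\delta$. In the limit,
$$\frac{W(b+\delta)}{W(b)}+\frac{V(b-\delta)}{V(b)}\le2 .$$
Hence $(\log W)'\le(\log V)'$ wherever both exist. Exchanging $p$ and $g$ gives equality. Both logarithms are locally Lipschitz, so their difference is constant. q.e.d.

**Lemma 6.** On an open interval let $W$ be positive and concave, and let $g$ be continuous and quasi-convex. Suppose that (3) holds for both orientations of the interval.

*Assertion:* $g$ is a convex function of $\tau=\int W^{-2}$.

*Proof:* Let $a<b<c$. We must show that $g(b)$ does not exceed the chord drawn in the parameter $\tau$. By symmetry assume $g(a)\ge g(c)$. The case $g(b)\le g(c)$ is trivial, so assume $g(b)>g(c)$. Move $c$ to the first point after $b$ where $g$ takes the value $g(c)$. This can only lower the chord at $b$, and by quasi-convexity $g$ is now non-increasing on $[a,c]$.

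Take a partition $s_0<\dots<s_N$ of $[a,c]$ of mesh $\delta$, containing $b$. Write $h_j=s_j-s_{j-1}$, $W_j=W(s_j)$, and
$$\sigma_j=\frac{W_j-W_{j-1}}{h_j},\qquad t_j=\frac{h_j}{W_{j-1}W_j},\qquad D_j=\frac{g(s_{j-1})-g(s_j)}{t_j}\ge0 .$$
Inequality (3) for $s_{j-1},s_j,s_{j+1}$ rearranges to
$$D_{j+1}\le D_j\left(1+\frac{h_j(\sigma_j-\sigma_{j+1})}{W_{j-1}}\right),$$
and this is also true if $g(s_{j-1})=g(s_{j+1})$. The $\sigma_j$ are non-increasing and bounded independently of the partition. Hence $D_j\le e^{C\delta}D_i$ for $i\le j$.

Average the $D_j$, with weights $t_j$, on each side of $b$, and let $\delta\to0$. The result is
$$\frac{g(b)-g(c)}{\tau(c)-\tau(b)}\le\frac{g(a)-g(b)}{\tau(b)-\tau(a)},$$
which is the chord inequality. q.e.d.

**Lemma 7.** Assume 1°, (b), (L) and $n\ge2$.

*Assertion:* Every hyperplane $\Pi$ carries a positive concave function $w_\Pi$ such that, on each line in $\Pi$, all members of $\mathcal C$ are convex functions of $\int w_\Pi^{-2}$. If a line lies in two hyperplanes, their functions are proportional on it.

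*Proof:* For edges of regular members this follows from Lemmas 5 and 6. By Lemma 4, any $\Pi$ is a limit of parallel edges $\Pi_j$ of this kind. Normalize their weights to equal $1$ at the translates of a fixed $x^0\in\Pi$.

A positive concave function whose domain contains the ball of radius $\rho$ about $x^0$ satisfies $W(x)\le W(x^0)(1+|x-x^0|/\rho)$. So a subsequence of the translated weights converges locally uniformly on $\Pi$ (Rockafellar [1], Theorem 10.9). The limit $w_\Pi$ is concave, non-negative and equal to $1$ at $x^0$, hence positive. The chord inequalities pass to the limit.

If distinct $\Pi$ and $\Pi'$ contain a segment, they are not parallel, so $\Pi_j\cap\Pi_j'$ contains translates converging to that segment. Proportionality therefore passes to the limit too. q.e.d.

We can now assemble the main result.

*Proof of Theorem 1:* Lemma 1 shows that (c) implies (a), and Lemma 2 that (a) implies (b).

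Assume (b) and (L). For $x,y\in\Omega$ put
$$\rho(x,y)=w_\Pi(y)/w_\Pi(x),$$
where $\Pi$ is any hyperplane through both points. By Lemma 7 this does not depend on $\Pi$. Since $n\ge3$, any three points lie in one hyperplane, and so
$$\rho(x,y)\,\rho(y,z)=\rho(x,z).$$
Thus $w=\rho(x^0,\cdot)$ is proportional to $w_\Pi$ on every $\Pi$. It is positive and concave, and $\mathcal C\subset K(w)$. This is (c).

Suppose that also $\mathcal C\subset K(\tilde w)$. Take a line in the edge of a regular $p\in\mathcal C$, and a second hyperplane $\{\ell=0\}$ through it. The function $\ell_+/\tilde w$ is regular with weight $\tilde w$, and it lies in $K(\tilde w)$ together with $p$. By Lemma 5, $\tilde w$ is proportional on the line to the weight of $p$. Passing to the limits used in Lemma 7, we find that $\tilde w/w$ is constant on every line, hence constant.

Every $K(w)$ satisfies 1°, 2° and (a), by example (ii) and Lemma 1. A class of continuous functions that contains $K(w)$ and satisfies (a) lies in some $K(\tilde w)$. By uniqueness $K(\tilde w)=K(w)$. q.e.d.

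It remains to give the counterexample.

**Theorem 2.** Let $\Omega$ be the open unit ball, $n\ge2$.

*Assertion:* There is a convex cone $\mathcal C$ of continuous functions which satisfies (a) and (b), lies in no $K(w)$, and contains for each half-space a function $p\ge\ell_+^2/4$ vanishing on it. For $n=2$ it also satisfies 2°.

*Proof:* Put $w_0=2-|x|^2$ and
$$\omega=d\log w_0+\beta\,(x_1\,dx_2-x_2\,dx_1),$$
where $0<\beta\le1$ is small. On a line with unit direction $v$ use the parameter $\tau$ with $\tau'=\exp(-2\int\omega(v)\,ds)$. Let $\mathcal C$ consist of the continuous functions convex in $\tau$ on every line. Lemma 1 gives (a) and (b). For smooth $f$ the condition is
$$\mathcal Df:=f''+2\omega(v)f'\ge0 .$$

Let $F=\ell/w_0$. By (1), $\mathcal DF\ge F-2\beta|F'|$ where $F>0$. There
$$\mathcal D(F^2)\ge2F'^2+2F^2-4\beta F|F'|\ge0 .$$
So $F_+^2\in\mathcal C$, and this is the required $p$.

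For $n=2$, rotate so that $\ell=x_2-b$, and put $W=w_0\exp(\beta x_1(x_2-2b))$. Then $\omega=d\log W-2\beta\ell\,dx_1$. For $F=\ell/W$ we get
$$\mathcal DF=\ell\,\bigl(-W''/W^2-4\beta v_1F'\bigr).$$
The bracket is positive for small $\beta$, uniformly in $|b|<1$. Hence $F_+\in\mathcal C$, and 2° holds.

Return to general $n$, and suppose that $\mathcal C\subset K(w)$. Let $w$ be differentiable at $z$. For a vector $a$ and $\delta>0$ put
$$f(x)=\bigl(1-\omega_z(x-z)\bigr)\,a\cdot(x-z)+\delta|x-z|^2 .$$
Then $\mathcal Df=2\delta$ at $z$, so $\mathcal Df\ge0$ on a small closed ball of radius $\rho$ about $z$.

The function $G=|x-z|^2/w_0^2$ is a sum of functions $F_+^2$, so it lies in $\mathcal C$. For large $M$, the function $h=M(G-\rho^2/8)$ exceeds $f$ near the boundary of the small ball, and $h(z)<f(z)$. Taking $\max(f,h)$ inside this ball and $h$ outside gives a member of $\mathcal C$ equal to $f$ near $z$.

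Membership in $K(w)$ now gives, at $z$,
$$\delta+(d\log w-\omega)(v)\;a\cdot v\ge0$$
for all $a$, all unit $v$ and all $\delta>0$. So $d\log w=\omega$ almost everywhere. This is impossible, because $\log w$ is locally Lipschitz and $\omega$ is not closed. q.e.d.

## 3. Applications

Slater wanted a hypothesis on the objective stated only in relation to the constraints. For constraints covered by Theorem 1, the exact relation is that the two share the same $w$.

**Theorem 3.** Let $n\ge3$, let $\mathcal F\subset K(w)$ satisfy 2°, and let $g$ be continuous.

*Assertion:* The following are equivalent.

(i) The multiplier rule holds for the objective $g$ and every finite set of constraints from $\mathcal F$.

(ii) $g\in K(w)$.

(iii) $g+\ell_+/w$ is quasi-convex for every affine function $\ell$.

(iv) For every $\lambda$ the set $\{g\le\lambda\}$ is convex, and $w\,(g-\lambda)$ is convex on it.

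*Proof:* Assume (i), and repeat the proof of Lemma 2 for $\mathcal F\cup\{g\}$, always listing $g$ last. Then $g$ is used only as an objective, so (b) holds for this class. Theorem 1 and the uniqueness of $w$ give (ii).

Assume (ii). Lemma 1 and example (ii) give (i) and (iii). With $q=w(g-\lambda)$, equation (1) reads $w\,dq'=d(w^2g')+q\,dw'$. This is non-negative where $q\le0$, which gives (iv).

Each of (iii) and (iv) makes $g$ quasi-convex and yields (3) with $W=w$. For (iii), take $\ell$ equal to $t(s-a)$ on the line, with $t$ chosen so that $g+\ell_+/w$ has equal values at $a$ and $c$. For (iv), take $\lambda=g(a)$. Lemma 6 then gives (ii). q.e.d.

Condition (iii) extends the perturbation test of Crouzeix [1], and (iv) recalls the parametric method of Dinkelbach [1]. By (iv), $g$ is locally a constant plus the quotient of a convex function by $w$. So the functions of Theorem 1, which were assumed merely continuous, are locally Lipschitz.

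**Corollary.** Let $\mathcal C$ satisfy 1°, 2° and (a).

(i) If $\Omega=R^n$ and $n\ge2$, every member of $\mathcal C$ is convex.

(ii) If $\Omega$ is the open positive orthant, $n\ge3$, and $\mathcal C$ is invariant under changes of the units of the $x_i$, then $\mathcal C\subset K(w)$ for a Cobb–Douglas function
$$w=x_1^{\alpha_1}\cdots x_n^{\alpha_n},\qquad\alpha_i\ge0,\quad\sum\alpha_i\le1 .$$

*Proof:* For (i) use Lemmas 2 and 7, and the fact that a positive concave function on a whole line is constant. For (ii), uniqueness shows that $w(Dx)/w(x)$ is independent of $x$ for every positive diagonal matrix $D$. Hence $w$ is a constant times a monomial. Concavity along lines parallel to the axes and along the diagonal gives the stated bounds. q.e.d.

Our last theorem is a counterpart of Johansen's in several variables. It needs no error bound; Slater's condition takes its place.

**Theorem 4.** Let $n\ge3$, and let $\mathcal C$ satisfy 1° and (b). Suppose that each half-space is $\{p\le0\}$ for some $p\in\mathcal C$ that is negative somewhere.

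*Assertion:* There is a positive affine function $w$ on $\Omega$ such that $wf$ is convex for every $f\in\mathcal C$. Equivalently, one projective change of variables makes all members convex.

*Proof:* We first establish (L), in two steps, and then show that $w$ is affine.

*Step 1.* Let $x$ lie in the edge of such a $p$, and let $e$ be any vector pointing out of the half-space. For small $h>0$, the point $x-he$ lies strictly between a point where $p<0$ and a point of the edge. Apply (2) on that segment, with a strictly decreasing member as $g$. It gives $p(x-he)<0$.

Now let $r\in\mathcal C$ be strictly decreasing along $x+se$ near $s=0$. Applying (2) with $a<0=b<c=h$, we obtain $C>0$ such that
$$p(x+he)\ge C\,\bigl(r(x)-r(x+he)\bigr)\quad\text{for small }h>0. \tag{4}$$

*Step 2.* We claim that if $g\in\mathcal C$ and $g(a)>g(c)$ on a line $\Lambda$, with $a<c$, then
$$\liminf_{b\downarrow a}\frac{g(a)-g(b)}{b-a}>0 .$$
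Together with (4), this gives (L).

Choose a line skew to $\Lambda$, with direction $e$, and a member $r$ strictly decreasing on part of it. A continuous strictly increasing function has a positive upper right derivative somewhere. So this line has a point $z$ with $\limsup_{h\downarrow0}(r(z)-r(z+he))/h>0$.

Take a hyperplane $\Pi$ through $\Lambda$ and $z$, transversal to $e$. Let $p$ belong to the half-space with edge $\Pi$ out of which $e$ points, and put $A(h)=p(z+he)$. By (4), $\limsup A(h)/h>0$. It follows that
$$\limsup_{h\downarrow0}A(\delta h)/A(h)\ge\delta\qquad(0<\delta<1), \tag{5}$$
since otherwise iteration would give $A(h)=o(h)$.

By compactness there is $\kappa\in(0,1)$ with the following property. For any two points $x,x'$ of $\{z\}\cup[x(a),x(c)]$ we can write $x'=\kappa x+(1-\kappa)x''$ with $x''\in\Pi$. Quasi-convexity then gives $p(x'+\kappa he)\le p(x+he)$. Hence, on the segment and for small $h>0$,
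$$A(\kappa h)\le p(x+he)\le A(h/\kappa).$$
Apply (2) on the line $x(s)+\varepsilon(s-a)e$, let $\varepsilon\to0$, and use (5). We obtain
$$\frac{g(a)-g(b)}{g(a)-g(c)}\ge\kappa^2\,\frac{b-a}{c-a},$$
which proves the claim.

*Step 3.* The proof that (b) implies (c) used only 1° and (L). So $\mathcal C\subset K(w)$ for a positive concave $w$.

Let $x(s)$ be a line in the edge of $p$, with outer normal $e$, and put
$$u(s)=\lim_{h\downarrow0}\,-p(x(s)-he)/h .$$
This limit exists and is finite because $p\in K(w)$. It is positive by Step 1 and convexity.

On the line $x(s)-\varepsilon(s-a)e$ we have $p/\varepsilon\to-(s-a)u(s)$ for $s\ge a$. The limit is a convex function of $\tau$ that vanishes at $a$. Therefore
$$\frac{(s-a)\,u(s)}{\tau(s)-\tau(a)}$$
is non-increasing for $s>a$. By symmetry it is non-decreasing for $s<a$. Since $a$ is arbitrary, $u$ is continuous, and the displayed quotient tends to $u(a)w(a)^2$ as $s\to a$.

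For $a<c$ put $\mu=(c-a)/(\tau(c)-\tau(a))$. We have shown that
$$\mu\,u(c)\le u(a)w(a)^2,\qquad \mu\,u(a)\le u(c)w(c)^2 .$$
Multiplying gives $\mu\le w(a)w(c)$, that is,
$$\int_a^c\frac{ds}{w^2}\ge\frac{c-a}{w(a)w(c)} .$$
The right side is the value of the same integral when $w$ is replaced by its chord. As $w$ is at least its chord, the two coincide. Every segment lies in an edge, so $w$ is affine.

By example (i), $wf$ is convex for all $f\in\mathcal C$. With the origin placed in $\Omega$, this says that $f$ is a convex function of $x/w(x)$. q.e.d.
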